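\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Interference Constrained Kernelized Bandits without\\
a Slater Margin or a Known Variation Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng, Zhou, Ghosh, Gupta and Shroff modeled beam alignment under interference limits as a kernelized bandit whose reward and constraint drift with total variation $B_\Delta$. Given a Slater margin but not $B_\Delta$, their algorithm has dynamic regret and constraint violation of order $\hat\gamma_T^{7/8}B_\Delta T^{3/4}$, where $\hat\gamma_T$ is the information gain. We design an algorithm that is given neither quantity. For $1\le B_\Delta\le T^{1/3}$, its regret and violation are $\tilde O(\hat\gamma_T^{2/3}B_\Delta^{1/3}T^{2/3})$ even if Slater's condition fails. This rate is optimal, and the violation is counted without cancellation across time. The range is also optimal up to logarithmic factors: slightly above $T^{1/3}$, every algorithm with this guarantee can be forced into linear regret. For larger budgets the violation bound persists, and an unknown Slater margin enters the regret only through a lower-order term.
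\end{abstract}

\section{Introduction}
A millimeter wave transmitter must keep a narrow beam on its receiver while limiting the interference at other users. The channels move, and the transmitter sees only noisy measurements of the beams it tries. Deng et al.~\cite{deng} formulated this task as a non-stationary kernelized bandit with an unknown constraint, and analyzed a restarted primal-dual version of GP-UCB.

Their result leaves three difficulties. \textbf{(I) Unknown drift.} If the variation budget $B_\Delta$ is not supplied, the bounds grow as $B_\Delta T^{3/4}$. The best rate without constraints is $B_\Delta^{1/3}T^{2/3}$. \textbf{(II) Slater margin.} Some beam must satisfy the constraint with a known margin $\tau$ in every slot, and the regret bound is proportional to $1/\tau$. In a crowded cell this margin can be tiny. \textbf{(III) Cancellation.} Excess interference in one slot may be offset by slack in another, which does not help the user who was disturbed.

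We therefore ask: \emph{can a transmitter that knows nothing about the drift attain the unconstrained rate when the constraint is merely feasible?}

The answer is yes up to $B_\Delta\approx T^{1/3}$, and no beyond. Without a margin, a slight drift of the constraint can make a much stronger beam eligible. The learner can insure against this by tolerating some violation and collecting the extra reward, but it must know how much drift it may have missed. Testing for drift is easier than tracking it, and the difference between the two rates determines the range of adaptation. Our contributions are the following.

\textbf{1) Algorithm Design:} We develop a multiscale test that accumulates evidence of fluctuations too fast and too weak to be detected individually. Passing the test certifies a bound on the tracking error, and this bound calibrates a doubling rule for the penalty.

\textbf{2) Theoretical Results:} Theorem~\ref{thm:main} gives the optimal rate with no Slater condition, no knowledge of the budget and no cancellation in the violation. Its range contains every budget for which the main bound of~\cite{deng} is sublinear. Theorems~\ref{thm:range} and~\ref{thm:rate} show that the range and the rate cannot be improved beyond logarithmic factors.

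\section{Related Work}
\subsection{Beam Alignment and Constrained Bandits}
Bandit methods that exploit correlation between beams appear in \cite{hashemi,wu}. For stationary kernelized bandits, Zhou and Ji~\cite{zhouji} treat long-term constraints, and \cite{guo,xu} bound the violation without cancellation. The work closest to ours is \cite{deng}, which proposes an adaptive restart period as future work.

For finitely many arms, Si Salem~\cite{salem} reports regret $\tilde O(\min\{V_T^{1/3}T^{2/3},\sqrt{P_TT}\})$ when the loss variation $V_T$ and the comparator path length $P_T$ are known, and $\tilde O(\min\{V_T^{1/3}T^{7/9},\sqrt{P_T}\,T^{2/3}\})$ when they are not. The expected signed violation there is $\tilde O(\sqrt T)$, assuming that one policy is strictly feasible in all slots. Under feasibility alone, Theorem~\ref{thm:rate} excludes such a bound. Wei et al.~\cite{wei} handle unknown budgets in constrained MDPs, under Slater's condition and with regret exponents of at least $3/4$. In online convex optimization, Sinha and Vaze~\cite{sinha} avoid Slater's condition through a penalty that grows exponentially with the violation. Our doubling rule is a discrete form of their idea.

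\subsection{Non-stationary Bandits and Adaptive Inference}
Without constraints, randomly scheduled exploration removes the need to know the budget \cite{chen,master}. Hong et al.~\cite{hong} obtain the leading term $(\gamma_TB_\Delta\log|X|)^{1/3}T^{2/3}$ for kernels on a finite set $X$. Lower bounds are given in \cite{cheung,iwazaki}. We borrow random exploration levels from \cite{chen,master}, and log-determinant designs with regularized importance weighting from \cite{camilleri,hong}. These methods bound the regret in terms of the true budget, whereas our penalty must be set from a bound that the learner can compute.

This distinction is familiar in statistics. Honest confidence balls are built by estimating the risk, and they adapt only over a limited range governed by testing rates \cite{robins,cai}. Our test follows that principle. The proof of Theorem~\ref{thm:range} uses the random-sign alternatives of minimax testing~\cite{ingster}.

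\section{Problem Statement}
Let $X$ be a finite codebook. In slot $t\le T$, beam $x$ gives signal strength $f_t(x)$ and exceeds the interference limit by $g_t(x)$. The sequence $h_t=(f_t,g_t)$ is fixed in advance. The transmitter chooses a distribution $\pi_t$, draws $x_t\sim\pi_t$, and observes
\[
y_t=h_t(x_t)+\zeta_t\in\mathbb R^2 .
\]
The noise vectors are centered, independent of one another and of the transmitter's randomization, and satisfy $\E\exp(|\zeta_t|^2/\sigma_0^2)\le2$. Here $|\cdot|$ is the Euclidean norm. We write $\pi f=\sum_x\pi(x)f(x)$.

We treat two versions of the constraint together:
\[
\pen(g,\pi)=[\pi g]_+\quad\text{(soft mode)},\qquad
\pen(g,\pi)=\pi[g]_+\quad\text{(hard mode)}.
\]
With $f_t^*=\max\{\pi f_t:\pen(g_t,\pi)=0\}$, define
\[
R(T)=\sum_{t=1}^T\big(f_t^*-f_t(x_t)\big),\qquad
V^+(T)=\sum_{t=1}^T\pen(g_t,\pi_t).
\]
In soft mode $R(T)$ is the dynamic regret of~\cite{deng}. Their violation is $V(T)=[\sum_tg_t(x_t)]_+$. By Azuma's inequality it is at most $V^+(T)+\tilde O(\sqrt T)$ with high probability. In hard mode the benchmark is the best eligible beam of each slot, and $\sum_t[g_t(x_t)]_+$ obeys the same bound.

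\section{Constrained Non-stationary Kernelized Bandit Model}
\subsection{Preliminaries}
\begin{assumption}[Norms and drift]\label{as:norm}
The kernels $k,\tilde k$ are at most $1$ on the diagonal. In their RKHS norms, $\|f_t\|_k\le B$, $\|g_t\|_{\tilde k}\le G$, and both $\sum_{t<T}\|f_{t+1}-f_t\|_k$ and $\sum_{t<T}\|g_{t+1}-g_t\|_{\tilde k}$ are at most $B_\Delta$.
\end{assumption}
\begin{assumption}[Feasibility]\label{as:feas}
For every $t$, $\min_xg_t(x)\le0$.
\end{assumption}
An instance has \emph{Slater margin} $\tau>0$ if $\min_xg_t(x)\le-\tau$ for all $t$. We assume this only where we say so.

\textbf{Information gain}: Let $\gamma_T=\max_{x_1,\dots,x_T\in X}\frac12\log\det(I+[k(x_i,x_l)]_{i,l})$, define $\tilde\gamma_T$ likewise from $\tilde k$, and put
\[
\hat\gamma_T=\max\{\gamma_T,\tilde\gamma_T\},\qquad
\gamma=2+12\hat\gamma_T,\qquad \Gamma=\gamma T,\qquad L=c_0\log(2T/\delta).
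\]
Any upper bound on $\hat\gamma_T$ may be used in its place. The numbers $c_0,c_1,c_2$ are universal constants fixed in the proofs. The notation $\tilde O$ hides factors polynomial in $L,B,G,\sigma_0$, and nothing else.

\textbf{Features}: Stack finite-dimensional feature maps of $k$ and $\tilde k$ and divide by $\sqrt2$. This gives vectors $\psi(x)$ of norm at most $1$ and two-column matrices $\Theta_t$ with $h_t(x)=\Theta_t^\top\psi(x)$. In the Frobenius norm,
\[
\|\Theta_t\|\le2(B+G),\qquad P:=\sum_{t<T}\|\Theta_{t+1}-\Theta_t\|\le3B_\Delta .
\]
We write $\|D\|_S^2=\tr(D^\top SD)$ and $\Sigma(\pi)=\sum_x\pi(x)\psi(x)\psi(x)^\top$. The algorithm divides all observations by $3+2(B+G)+\sigma_0\sqrt L$. We use these units in its description and analysis.

\subsection{Algorithm}
Algorithm~\ref{alg} runs in \emph{phases}. Each phase has a tolerance $K\ge\Gamma^{2/3}$ and a multiplier $\phi\ge1$. If $K$ ever exceeds $T$, the remaining beams are arbitrary. A phase consists of \emph{periods} $I_1,I_2,\dots$ of length $W$, the least power of two with $W\ge\Gamma^2/K^2$. The \emph{levels} are the integers $j\ge0$ with $2^jK\le2T$, and
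\[
\epsilon_j=2^jK/T,\qquad a_j=\gamma/\epsilon_j,\qquad
\nu_j=\max\{4,\ a_j^3/K,\ a_j^{2/3}\}.
\]
These choices give
\begin{equation}\label{eq:sizes}
1\le a_j^2\le\min\{W,K\},\qquad \nu_j\le W\le2K .
\end{equation}

First, we choose a design. Period $m$ starts from a reference $\hat h_{m-1}=(\hat f_{m-1},\hat g_{m-1})$, with $\hat h_0=0$. For $h=(f,g)$ let
\[
U(h,\pi)=\frac{\pi f-\phi\pen(g,\pi)}{1+\phi},\qquad
\gap_m(\pi)=\max_{\pi'}U(\hat h_{m-1},\pi')-U(\hat h_{m-1},\pi).
\]
With a fixed rule for ties, define
\begin{equation}\label{eq:design}
p_{m,j}\in\arg\max\big\{\log\det(\Sigma(\pi)+I/T):\ \gap_m(\pi)\le\epsilon_j\big\}.
\end{equation}
We draw the level $j_m$ from the distribution $q$ with $q_j=2^{-j-1}$ for $j\ge1$ and the remaining mass on $0$. All beams of the period are drawn independently from $p_m=p_{m,j_m}$.

Second, we update the reference. Put $S=\Sigma(p_m)+I/T$ and $\hat\Theta_t=S^{-1}\psi(x_t)y_t^\top$. Let $\hat h_m(x)$ be the projection of $W^{-1}\sum_{t\in I_m}\hat\Theta_t^\top\psi(x)$ onto the unit disc. Change between periods is measured by
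\begin{equation}\label{eq:slow}
d_m=\max_\pi\big\{\pi|\hat h_m-\hat h_{m-1}|-\tfrac14\gap_m(\pi)\big\}.
\end{equation}

Third, we look for change inside the period. Let $j=j_m$. A \emph{cell} is a dyadic subinterval $J$ of $I_m$ of length $n\ge\nu_j$. Let $s_J$ equal $1$ on its first half and $-1$ on its second half. The odd slots propose a direction of change, and the even slots evaluate it:
\begin{align}
A_J&=\frac2n\sum_{t\in J\text{ odd}}s_J(t)\hat\Theta_t,\qquad
u_J=\arg\max_{\|u\|\le\varrho}\big\{\ip u{A_J}-\tfrac12\|u\|_*^2\big\},\nonumber\\
Y_J&=2\sum_{t\in J\text{ even}}s_J(t)\ip{u_J}{\hat\Theta_t}.\label{eq:fast}
\end{align}
Here $\|u\|_*^2=\|u\|_{S^{-1}}^2/a_j$ and $\varrho=1+4La_j/\sqrt n$. Let $Y^{j,n}$ be the running sum of $Y_J$ over the cells of length $n$ in the level-$j$ periods of the phase.

Finally, we keep a violation counter. In each slot of period $m$, the counter $\hat V$ increases by
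\[
\hat c_m=\min\{\pen(\hat g_{m-1},p_m),\ 2/\phi\}.
\]
All the optimizations above are finite-dimensional convex problems.

\begin{algorithm}[t]
\caption{Penalty Doubling with Drift Tests}\label{alg}
\KwIn{$T,\delta,k,\tilde k,B,G,\sigma_0$ and the mode}
Start a phase with $K=\Gamma^{2/3}$ and $\phi=1$. Every new phase resets $m$, the reference and all running sums\;
\For{each period $m$ of the current phase, until slot $T$}{
Draw $j_m\sim q$ and play $p_m$ from \eqref{eq:design} for $W$ slots\;
Compute $\hat h_m$, $d_m$, the sums $Y^{j,n}$ and $\hat V$\;
\uIf{$W\sum_{i\le m}d_i>c_1L^3K$ or some $|Y^{j,n}|>c_1L^3K$}
{raise an alarm: start a phase with $K\leftarrow2K$ and $\phi\leftarrow1$\;}
\ElseIf{$\hat V>c_2L^6K$}{start a phase with the same $K$ and $\phi\leftarrow2\phi$\;}}
\end{algorithm}

\section{Performance Analysis}
Our bounds involve the quantities
\[
K^*=\max\{1,B_\Delta\}^{1/3}\,\Gamma^{2/3},\qquad
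Z=B_\Delta^{1/4}\,\Gamma^{7/12}+B_\Delta^{3/5}\,\Gamma^{2/5}.
\]
We have $Z\le2K^*$ when $B_\Delta\le\Gamma$, and $Z=o(K^*)$ when $B_\Delta=o(\Gamma)$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:norm} and~\ref{as:feas}, Algorithm~\ref{alg} satisfies the following with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] In either mode and for every $B_\Delta$, $V^+(T)\le\tilde O(K^*)$.
\item[(b)] In either mode, if $B_\Delta\le\Gamma^{1/3}$, then $R(T)\le\tilde O(K^*)$.
\item[(c)] In soft mode and for every $B_\Delta$, if the instance has Slater margin $\tau$, then $R(T)\le\tilde O(K^*+Z/\tau)$.
\end{itemize}
\end{theorem}

If the budget is supplied, the restriction in (b) disappears.

\begin{corollary}\label{cor:known}
If Algorithm~\ref{alg} is started with $K=K^*$, then in either mode and for every $B_\Delta$, both $R(T)$ and $V^+(T)$ are at most $\tilde O(K^*)$ with probability at least $1-\delta$.
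\end{corollary}

If it is not supplied, the restriction is necessary. Both lower bounds below use standard Gaussian noise in $\mathbb R^2$.

\begin{theorem}\label{thm:range}
Consider soft mode with three beams, $k=\tilde k=\mathbf 1\{x=x'\}$ and $B=G=2$. Let $K\ge1$, and suppose an algorithm has $\Pr(R(T)\le K,\,V(T)\le K)\ge0.9$ on every feasible stationary instance. If $0<\tau\le1/4$ and $160^4K^5/T^3\le b\le T/K^{1/3}$, then on some instance with budget $b$ and Slater margin $\tau$, with probability at least $1/3$,
\[
R(T)\ge\frac1{320}\min\Big\{T,\ \frac1\tau\Big(\frac{bT^3}K\Big)^{1/4}\Big\}.
\]
\end{theorem}

The leading rate is unavoidable for each metric separately, even with a known budget. For regret this is essentially the bound of Cheung et al.~\cite{cheung}, whose block construction we adapt.

\begin{theorem}\label{thm:rate}
Let $X=\{\pm d^{-1/2}\}^d$, $k=\tilde k=(1+\ip x{x'})/2$ and $B=G=1$, so that $\gamma=O(d\log(1+T))$. Let $1\le b\le T/d^2$. For every algorithm and either mode, some feasible instance with budget $b$ has
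\[
\E R(T)=\E V(T)=\E V^+(T)\ge b^{1/3}(dT)^{2/3}/12 .
\]
\end{theorem}

\begin{remark}
Theorem~1 of~\cite{deng} has leading regret term $\tau^{-1}\hat\gamma_T^{7/8}B_\Delta T^{3/4}$. It should be read with $B_\Delta\ge1$, since the cost of its restarts does not vanish with $B_\Delta$. It is sublinear only for $B_\Delta=o(T^{1/4})$. On that whole range Theorem~\ref{thm:main} lowers all three exponents and removes $\tau$.
\end{remark}

\begin{remark}
Take $K=T^{2/3}\operatorname{polylog}T$ in Theorem~\ref{thm:range}. A budget of $T^{1/3}\operatorname{polylog}T$ then forces linear regret when $\tau\le T^{-1/3}$, so the threshold in (b) is sharp in $T$. From this threshold up to $B_\Delta=T^{11/21}$, the first term of $Z$ dominates. There the term $B_\Delta^{1/4}T^{7/12}/\tau$ in (c), capped at $T$, is also optimal up to logarithms.
\end{remark}

\section{Proofs of Theorems}
A multiplier $\phi$ magnifies the tracking error by a factor $\phi$, and no margin is available to keep $\phi$ small. We pay for this with the negative regret of the preceding phase. The payment suffices only if the tracking error is comparable to the tolerance $K$. The central step is Lemma~\ref{lem:cert}, which deduces this from the absence of alarms.

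Below, $C$ denotes universal constants. The upper bounds are trivial if $2K^*>T$, so we assume $2K^*\le T$.

We first reduce to bounded noise. Using auxiliary randomness, enlarge $\{|\zeta_t|>\sigma_0\sqrt L\}$ to an event of probability exactly $2e^{-L}$. On this event replace $\zeta_t$ by its conditional mean, whose norm is at most $\sigma_0\sqrt L$ by Jensen's inequality. The new noise is independent, centered and bounded, and it agrees with the old noise except with probability $2Te^{-L}$. In the algorithm's units we may therefore assume
\[
\|\Theta_t\|\le1,\qquad |y_t|\le1,\qquad P\le\min\{B_\Delta,\Gamma\},\qquad\tau\le1 .
\]

We use the following standard inequalities, where $\E_i$ denotes expectation given the past.

\begin{lemma}\label{lem:conc}
Each statement holds with probability at least $1-2e^{-L}$, the first two for all partial sums simultaneously.
\begin{itemize}
\item[(i)] \cite{freedman} For martingale differences with $|X_i|\le b$ and fixed $0<\lambda\le1/b$, we have $|\sum X_i|\le\lambda\sum\E_iX_i^2+L/\lambda$.
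\item[(ii)] For adapted $X_i\in[0,b]$, we have $\sum X_i\le2\sum\E_iX_i+2bL$ and $\sum\E_iX_i\le2\sum X_i+4bL$.
\item[(iii)] \cite[Theorem 3.4]{pinelis} For independent centered vectors in a Hilbert space with $\|X_i\|\le b$ and $\sum\E\|X_i\|^2\le s^2$, we have $\|\sum X_i\|\le s\sqrt{2L}+bL$.
\end{itemize}
\end{lemma}
Part (ii) follows from (i) with $\lambda=1/(2b)$. We apply the lemma within each phase, conditionally on the history at its start. This history fixes $K$, $\phi$ and the intervals $I_m$. There are $O(T^2)$ applications in all, so for large $c_0$ they hold together with probability at least $1-\delta/2$. We work on this event. We also take $c_0$ large enough that $L\ge\log_2T+2$, so that $L$ bounds the number of levels and of cell lengths.

\subsection{Proof of the Tracking Error Bound}
Fix a phase with $K\le T$. The function $\gap_m$ is convex, takes values in $[0,2]$ and has minimum $0$. In both modes,
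\begin{equation}\label{eq:lip}
|U(h,\pi)-U(h',\pi)|\le\pi|h-h'| .
\end{equation}
The \emph{tracking error} in slot $t\in I_m$ is
\[
\eta_t=\max_\pi\big\{\pi|h_t-\hat h_{m-1}|-\gap_m(\pi)\big\}\in[0,2].
\]
Write $\var(I)=\sum_{t,t+1\in I}\|\Theta_{t+1}-\Theta_t\|$. For a matrix $D$, write $\pi|D|=\sum_x\pi(x)|D^\top\psi(x)|$.

For a period $m$ and a level $j$, whether or not it is drawn, abbreviate $p=p_{m,j}$, $\Sigma=\Sigma(p)$, $S=\Sigma+I/T$ and $a=a_j$. With the corresponding norm $\|\cdot\|_*$, define
\[
\sigma(x)=\|\psi(x)\|_{S^{-1}},\qquad \Theta'_t=S^{-1}\Sigma\Theta_t,\qquad
\Psi(D)=\max_{\|u\|\le1}\big\{\ip uD-\tfrac12\|u\|_*^2\big\}.
\]
If $j_m=j$, then $\hat\Theta_t$ has mean $\Theta'_t$ and $\|\hat\Theta_t\|_S\le\sigma(x_t)$. The matrix $S^{-1}\Sigma$ is a contraction, and
\begin{equation}\label{eq:bias}
\|\Theta_t-\Theta'_t\|_S=\|S^{-1/2}\Theta_t\|/T\le T^{-1/2}\le\epsilon_0/\sqrt\gamma .
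\end{equation}
The Huber-type function $\Psi$ is $1$-Lipschitz, and $0\le\Psi(D)\le\|D\|$. Taking $u=SD/2$ shows that
\begin{equation}\label{eq:quad}
\|D\|_S^2\le4\Psi(D)\qquad\text{if }\|D\|\le1 .
\end{equation}

The design controls every policy in proportion to its gap.

\begin{lemma}\label{lem:design}
We have $p\sigma^2\le\gamma$ and $\max_x\sigma^2(x)\le2a$. Moreover, for every $\pi$:
\begin{itemize}
\item[(i)] If $c\ge1$ and $\|D\|_S\le c\,\epsilon_0/\sqrt\gamma$, then $\pi|D|\le\frac1{10}\gap_m(\pi)+3c^2\epsilon_0$.
\item[(ii)] If $D$ is a sum of at most $L$ matrices $D_i$, then $\pi|D|\le L\sum_i\Psi(D_i)+\frac12(\epsilon_j+\gap_m(\pi))$.
\end{itemize}
\end{lemma}
\begin{proof}
Starting from $Q=I$, add $\psi(x)\psi(x)^\top$ to $Q$ a total of $T$ times, always choosing $x$ to maximize $\|\psi(x)\|_{Q^{-1}}$. These maxima are nonincreasing, and $\log(1+w)\ge w/2$ on $[0,1]$. Hence the final matrix satisfies $T\max_x\|\psi(x)\|_{Q^{-1}}^2\le2\log\det Q$. Fischer's inequality for the two feature blocks gives $\log\det Q\le4\hat\gamma_T$. By concavity of $\log\det$,
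\[
p\sigma^2=\tr(\Sigma S^{-1})\le\log\det(I+T\Sigma)\le\log\det(Q+T\Sigma)
\le\log\det Q+T\tr(Q^{-1}\Sigma)\le\gamma .
\]
First-order optimality in \eqref{eq:design} gives $\pi\sigma^2\le p\sigma^2$ whenever $\gap_m(\pi)\le\epsilon_j$. Any other $\pi$ can be mixed, with weight $\epsilon_j/\gap_m(\pi)$, into a policy of zero gap, and the mixture has gap at most $\epsilon_j$. Thus
\[
\pi\sigma^2\le\gamma\max\{1,\gap_m(\pi)/\epsilon_j\}\qquad\text{for all }\pi .
\]
Point masses give $\sigma^2\le2a$. For (i), Cauchy--Schwarz gives $\pi|D|\le\|D\|_S\sqrt{\pi\sigma^2}\le c\sqrt{\epsilon_0(\epsilon_0+\gap_m(\pi))}$, and the AM--GM inequality finishes the bound.

For (ii), choose unit vectors $w(x)$ with $\psi(x)^\top Dw(x)=|D^\top\psi(x)|$, and let $u=\sum_x\pi(x)\psi(x)w(x)^\top$. Then $\|u\|\le1$, $\ip uD=\pi|D|$, and $\|u\|_*^2\le\pi\sigma^2/a\le\epsilon_j+\gap_m(\pi)$. Insert $u/L$ in the definition of each $\Psi(D_i)$ and add.
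\end{proof}

Next we bound the cost of exploration and the statistic \eqref{eq:slow}. Let $\bar h_m$ be the average of $h_t$ over $I_m$.

\begin{lemma}\label{lem:slow}
We have $W\sum_m\epsilon_{j_m}\le CLK$. Over complete periods, $W\sum_md_m\le C(L^2K+WP)$, and
\begin{equation}\label{eq:est}
\pi|\hat h_m-\bar h_m|\le\tfrac1{10}\gap_m(\pi)+CL^2\epsilon_0\qquad\text{for all }\pi .
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:conc}(ii), since $\sum_jq_j\epsilon_j\le L\epsilon_0$ and $W\epsilon_j\le4K$. By Lemma~\ref{lem:conc}(iii) and $W\ge\gamma^2/\epsilon_0^2$,
\[
\Big\|\frac1W\sum_{t\in I_m}(\hat\Theta_t-\Theta_t')\Big\|_S
\le\sqrt{\frac{2\gamma L}W}+\frac{2\sqrt{2a}\,L}W\le\frac{5L\epsilon_0}{\sqrt\gamma}.
\]
Projection onto the unit disc cannot increase the error. So \eqref{eq:est} follows from \eqref{eq:bias} and Lemma~\ref{lem:design}(i).

Let $m\ge2$ and $\gap_{m-1}(\pi^\circ)=0$. By \eqref{eq:lip} and the definition of $d_{m-1}$,
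\[
\gap_m(\pi)\ge U(\hat h_{m-1},\pi^\circ)-U(\hat h_{m-1},\pi)\ge\tfrac34\gap_{m-1}(\pi)-2d_{m-1}.
\]
Applying \eqref{eq:est} to periods $m$ and $m-1$ therefore gives
\[
\pi|\hat h_m-\hat h_{m-1}|\le\tfrac7{30}\gap_m(\pi)+\tfrac4{15}d_{m-1}+CL^2\epsilon_0+\var(I_{m-1}\cup I_m).
\]
As $7/30<1/4$, the last three terms bound $d_m$. Sum over $m$, using $0\le d_m$ and $d_1\le1$.
\end{proof}

We turn to the statistic \eqref{eq:fast}. For a cell $J$ of length $n$, let $D_J^{\rm o}=\frac2n\sum_{t\in J\text{ odd}}s_J(t)\Theta'_t$, and define $D_J^{\rm e}$ in the same way from the even slots. Consecutive odd and even slots pair up within each half of $J$, so
\begin{equation}\label{eq:haar}
\|D_J^{\rm o}\|\le\min\{1,\tfrac12\var(J)\},\qquad n\|D_J^{\rm e}-D_J^{\rm o}\|\le2\var(J).
\end{equation}
The next lemma says that the sum of the $Y_J$ detects these coefficients, even when each one is far below the noise.

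\begin{lemma}\label{lem:fast}
Fix a level $j$, a dyadic length $n\in[\nu_j,W]$, and a set $\mathcal M$ of periods determined at the start of the phase. For any $N$, let sums run over the cells of length $n$ in the complete periods $m\le N$ with $m\in\mathcal M$ and $j_m=j$. Then there is a number $\Xi$ such that
\[
\sum n\Psi(D_J^{\rm o})\le\Xi\le5LWP,\qquad
\Big|\sum Y_J-\Xi\Big|\le\frac\Xi2+2\varrho\sum\var(J)+CL^3K .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the noise in $u_J$.} Let
\[
z_J=aS(A_J-D_J^{\rm o})=\frac{2a}n\sum_{t\in J\text{ odd}}s_J(t)\big(\psi(x_t)y_t^\top-\Sigma\Theta_t\big).
\]
Lemma~\ref{lem:conc}(iii) with $b=4a/n$ and $s^2=2a^2/n$ gives $\|z_J\|\le\varrho-1$.

Also $\|z_J\|_*^2=a\|A_J-D_J^{\rm o}\|_S^2$, so $n\|z_J\|_*^2$ has conditional mean at most $2a\gamma$. Lemma~\ref{lem:conc}(iii) in the norm $\|\cdot\|_S$, with $b=4\sqrt{2a}/n$ and $s^2=2\gamma/n\le4a/n$, gives $n\|z_J\|_*^2\le36L^2a^2$. By Lemma~\ref{lem:slow} there are at most $CLK/(n\epsilon_j)$ cells in the sum. Apply Lemma~\ref{lem:conc}(ii) to $\min\{n\|z_J\|_*^2,36L^2a^2\}$. Since $n\ge a^3/K$,
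\begin{equation}\label{eq:z}
a\sum n\|z_J\|_*^2\le CLKa^3/n+CL^3a^3\le CL^3K^2 .
\end{equation}

\emph{Step 2: the signal in $u_J$.} Put $v_J=u_J-z_J$. Completing the square in the definition of $u_J$ shows that $v_J$ maximizes $\ip v{D_J^{\rm o}}-\frac12\|v\|_*^2$ over $\{v:\|v+z_J\|\le\varrho\}$. This set contains the unit ball, so
\begin{equation}\label{eq:signal}
\ip{v_J}{D_J^{\rm o}}\ge\Psi(D_J^{\rm o})+\tfrac12\|v_J\|_*^2 .
\end{equation}
Define $\Xi=\sum n\ip{v_J}{D_J^{\rm o}}$. Its lower bound is now immediate. From $\|v_J\|\le2\varrho$, \eqref{eq:haar} and \eqref{eq:sizes} we get $\Xi\le n\varrho P\le5LWP$.

\emph{Step 3: concentration.} We have
\[
Y_J=n\ip{v_J}{D_J^{\rm o}}+n\ip{u_J}{D_J^{\rm e}-D_J^{\rm o}}
+n\ip{z_J}{D_J^{\rm o}}+2\sum_{t\in J\text{ even}}s_J(t)\ip{u_J}{\hat\Theta_t-\Theta'_t}.
\]
The second term has absolute value at most $2\varrho\var(J)$. Given the past and the level, the samples of a period are independent. Reveal them cell by cell, odd slots first. The last two terms are then sums of martingale differences, one for each slot.

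An odd slot contributes at most $4a$ in absolute value, with conditional variance at most $4a^2\|D_J^{\rm o}\|_S^2$.

For the even slots, note that $u_J$ is the $\|\cdot\|_*$-projection of $aSA_J$ onto a convex set containing $0$. Hence $\|u_J\|_*\le\sqrt a\,\|A_J\|_S\le\sqrt2\,a$, and $|\ip{u_J}{\hat\Theta_t}|\le\sqrt a\,\|u_J\|_*\,\sigma(x_t)\le2a^2$. So an even slot contributes at most $8a^2\le8K$. Its conditional variance is at most
\[
4\tr(u_J^\top S^{-1}\Sigma S^{-1}u_J)\le4a\|u_J\|_*^2\le8a\big(\|z_J\|_*^2+\|v_J\|_*^2\big).
\]
Each cell has $n/2$ slots of each kind. By \eqref{eq:quad}, \eqref{eq:z} and \eqref{eq:signal}, the variances add up to at most $8K\Xi+CL^3K^2$. Lemma~\ref{lem:conc}(i) with $\lambda=1/(16K)$ completes the proof.
\end{proof}

We can now show that the tests are silent when $K$ is large enough, and that their silence bounds the tracking error for every $K$.

\begin{lemma}\label{lem:cert}
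For a large enough $c_1$, no alarm is raised when $K\ge K^*$. In every phase,
\begin{equation}\label{eq:cert}
\sum_t\eta_t\le CL^6\min_j\,(2^jK+\nu_jP)
\qquad\text{and}\qquad\sum_t\eta_t\le CL^6(K+Z).
\end{equation}
\end{lemma}
\begin{proof}
If $K\ge K^*$, then $WP\le2\Gamma^2P/K^2\le2K$. Since $\varrho\le5LW$, Lemmas~\ref{lem:slow} and~\ref{lem:fast} bound all test statistics by $CL^3K$. This fixes $c_1$.

Now let $K$ be arbitrary, and fix a level $j$. The last period of the phase contributes at most $2W\le4K$ to $\sum_t\eta_t$. In the first two steps we sum only over the earlier periods, none of which raised an alarm.

\emph{Step 1: reduction to cells.} Use the level-$j$ matrices and cells in every period, whatever level was drawn. The Haar expansion on $I_m$ reads
\[
\Theta'_t-\frac1W\sum_{i\in I_m}\Theta'_i
=\sum_{J\ni t,\ |J|\ge\nu_j}s_J(t)\,\frac{D_J^{\rm o}+D_J^{\rm e}}2+E_t .
\]
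Here $E_t$ is the difference between $\Theta_t'$ and its average over the largest dyadic subinterval of $I_m$ that contains $t$ and is shorter than $\nu_j$. Thus $\sum_t\|E_t\|\le\nu_jP$.

Split $h_t-\hat h_{m-1}=(\hat h_m-\hat h_{m-1})+(\bar h_m-\hat h_m)+(h_t-\bar h_m)$. Use \eqref{eq:slow} for the first part and \eqref{eq:est} for the second. In the third, replace $\Theta$ by $\Theta'$ using \eqref{eq:bias} and Lemma~\ref{lem:design}(i), and apply Lemma~\ref{lem:design}(ii) to the Haar sum. The coefficients of $\gap_m(\pi)$ total $\frac14+\frac1{10}+\frac1{10}+\frac12<1$. Put $F_{m,n}=\sum_{J\subseteq I_m,\,|J|=n}n\Psi(D_J^{\rm o})$. Since $\Psi$ is even and $1$-Lipschitz, \eqref{eq:haar} yields
\begin{equation}\label{eq:reduce}
\sum_t\eta_t\le W\sum_md_m+CL^2K+2^jK+\nu_jP+L\sum_n\Big(P+\sum_mF_{m,n}\Big).
\end{equation}
The first term is at most $c_1L^3K$.

\emph{Step 2: bounding one cell length.} Fix $n$. Call a period \emph{heavy} if $\varrho\var(I_m)>K$, and \emph{light} otherwise. This classification is determined at the start of the phase. By Lemma~\ref{lem:conc}(ii),
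\[
\Omega:=\sum_{m:\,j_m=j}\min\{K,\varrho\var(I_m)\}\le2q_j\varrho P+2LK .
\]
At most $\Omega/K$ heavy periods have level $j$. The sum $Y^{j,n}$ stays within $\pm c_1L^3K$, so each of them changes it by at most $2c_1L^3K$. The light periods therefore contribute at most $c_1L^3(K+2\Omega)$ to $Y^{j,n}$. Apply Lemma~\ref{lem:fast} with $\mathcal M$ the light periods, and use $F_{m,n}\le W\le2K$ for the heavy ones. This gives
\[
\sum_{m:\,j_m=j}F_{m,n}\le CL^3(K+\Omega).
\]
The value $F_{m,n}$ is determined before $j_m$ is drawn. Hence Lemma~\ref{lem:conc}(ii) gives $q_j\sum_mF_{m,n}\le2\sum_{m:\,j_m=j}F_{m,n}+8LK$. We have $q_j\ge2^{-j-1}$, and $n\ge\nu_j\ge a^{2/3}$ implies $\varrho\le5L\nu_j$. Therefore
\[
\sum_mF_{m,n}\le CL^4(2^jK+\nu_jP).
\]
Substituting in \eqref{eq:reduce} proves the first bound in \eqref{eq:cert}.

\emph{Step 3: choice of level.} The second bound is trivial if $Z>T$. Otherwise take the least $j$ with $w:=2^jK\ge Z$. Then $w\le\max\{K,2Z\}$ and $a_j=\Gamma/w$. Using $K\ge\Gamma^{2/3}$ and $P\le\min\{B_\Delta,\Gamma\}$,
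\[
P\le P^{3/5}\Gamma^{2/5}\le Z,\qquad
\frac{Pa_j^3}K\le\frac{B_\Delta\Gamma^{7/3}}{Z^3}\le Z,\qquad
Pa_j^{2/3}\le\frac{B_\Delta\Gamma^{2/3}}{Z^{2/3}}\le Z .
\]
Thus $\nu_jP\le4Z$, as required.
\end{proof}

It follows that $K\le2K^*\le T$ throughout, and that the distinct values of $K$ sum to at most $4K^*$. Since $\hat V\le2T/\phi$, the multiplier doubles only while $\phi<T$, provided $c_2\ge2$. So each value of $K$ has at most $L$ phases.

\subsection{Proof of the Regret Bound $R(T)$}
We first show that estimated violation produces negative regret in each slot.

\begin{lemma}\label{lem:slot}
Let $t\in I_m$, and write $p=p_m$, $\epsilon=\epsilon_{j_m}$ and $\hat h=(\hat f,\hat g)=\hat h_{m-1}$. Then
\begin{equation}\label{eq:slot}
f_t^*-pf_t\le-\phi\pen(\hat g,p)+3\phi\epsilon+3\phi\eta_t .
\end{equation}
In soft mode with Slater margin $\tau$, we also have
\begin{equation}\label{eq:slater}
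f_t^*-pf_t\le-\phi\hat c_m+3\phi\epsilon+8\eta_t/\tau .
\end{equation}
\end{lemma}
\begin{proof}
Let $M=(1+\phi)\max_\pi U(\hat h,\pi)$. Since $\gap_m(p)\le\epsilon$, we have $p\hat f\le pf_t+\eta_t+\epsilon$, and so
\begin{equation}\label{eq:M}
M\le pf_t-\phi\pen(\hat g,p)+3\phi\epsilon+\eta_t .
\end{equation}
Let $\pi^*$ attain $f_t^*$. By \eqref{eq:lip} and the definition of $\eta_t$,
\[
f_t^*=(1+\phi)U(h_t,\pi^*)\le(1+\phi)\big(U(\hat h,\pi^*)+\gap_m(\pi^*)+\eta_t\big)\le M+2\phi\eta_t .
\]
Together with \eqref{eq:M}, this proves \eqref{eq:slot}.

For \eqref{eq:slater}, put $w=2\eta_t/\tau$. If $w>1$, then $f_t^*-pf_t+\phi\hat c_m\le4\le8\eta_t/\tau$. Otherwise mix a beam with $g_t\le-\tau$ into $\pi^*$ with weight $w$. The resulting policy $\pi$ has $\pi g_t\le-2\eta_t$ and $\pi f_t\ge f_t^*-2w$. Let $r=\pi|h_t-\hat h|$. If $r\le2\eta_t$, then $\pi\hat g\le0$, so $M\ge f_t^*-2w-2\eta_t$. If $r>2\eta_t$, we use $\gap_m(\pi)\ge r-\eta_t$ to get
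\[
M\ge f_t^*-2w-r-\phi(r-2\eta_t)+(1+\phi)(r-\eta_t)\ge f_t^*-2w .
\]
In both cases $f_t^*\le M+6\eta_t/\tau$, and \eqref{eq:M} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b,c) and of the regret bound in Corollary~\ref{cor:known}]
We claim that every phase satisfies
\begin{equation}\label{eq:phase}
\sum_t(f_t^*-\pi_tf_t)\le\phi\,(C_*L^6K-\hat V)+\chi ,
\end{equation}
where the universal constant $C_*\ge1$ does not depend on $c_2$. Here $\chi=0$ in (b) and in the corollary, and $\chi=CL^6Z/\tau$ in (c).

In (b) we have $Z\le2\Gamma^{2/3}\le2K$. In the corollary we have $K=K^*$, so $\nu_0P\le WP\le2K$. In both cases \eqref{eq:cert} gives $\sum_t\eta_t\le CL^6K$. Summing \eqref{eq:slot} and using Lemma~\ref{lem:slow} proves the claim. In (c), we use the better of \eqref{eq:slot} and \eqref{eq:slater}. The tracking error then costs at most
\[
\min\{3\phi,8/\tau\}\cdot CL^6(K+Z)\le3\phi\,CL^6K+8CL^6Z/\tau ,
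\]
which again gives \eqref{eq:phase}.

Set $c_2=3C_*$. The phases with a given $K$ have multipliers $1,2,\dots,\Phi$. All but the last end with $\hat V>3C_*L^6K$, so their first term in \eqref{eq:phase} is at most $-2\phi C_*L^6K$. For the last phase that term is at most $\Phi C_*L^6K$. If $\Phi\ge2$, the phase with multiplier $\Phi/2$ cancels it. Hence these phases contribute at most $C_*L^6K+L\chi$ together.

Summing over $K$ gives $4C_*L^6K^*+L^2\chi$. By Azuma's inequality, replacing $\pi_tf_t$ by $f_t(x_t)$ adds at most $\sqrt{2TL}$, except with probability $e^{-L}$. Returning to the original units changes only factors hidden in $\tilde O$.
\end{proof}

\subsection{Proof of the Constraint Violation Bound $V^+(T)$}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and of the violation bound in Corollary~\ref{cor:known}]
The left side of \eqref{eq:slot} is at least $-2$, so $\pen(\hat g,p)\le2/\phi+3(\epsilon+\eta_t)$. By the definition of $\hat c_m$, this implies $\pen(\hat g,p)\le\hat c_m+3(\epsilon+\eta_t)$. Since $p|g_t-\hat g|\le\epsilon+\eta_t$,
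\[
\pen(g_t,\pi_t)\le\hat c_m+4(\epsilon_{j_m}+\eta_t).
\]
Every phase ends with $\hat V\le c_2L^6K+W$. By Lemmas~\ref{lem:slow} and~\ref{lem:cert}, it therefore adds at most $CL^6(K+Z)$ to $V^+(T)$. There are at most $L^2$ phases, and both $K$ and $Z$ are at most $2K^*$.
\end{proof}

\subsection{Proofs of the Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:range}]
Put
\[
\Delta=\frac1{20T}\Big(\frac{bT^3}K\Big)^{1/4},\qquad
\mu=\max\{\tau,\Delta\}\le\frac14,\qquad n=\lceil4\Delta T/b\rceil .
\]
The conditions on $b$ give $T\Delta\ge8K$ and $K\Delta^3\le20^{-3}$. Also $K\Delta^4T/b=20^{-4}$.

\emph{Step 1: a stationary instance.} On beams $0,1,2$ let $f=(0,1,1)$ and $g=(-\mu,\mu,\mu+\Delta)$, so that $f_t^*=1/2$. Let $N_x$ count the plays of beam $x$. By hypothesis, the event
\[
\mathcal E=\big\{T/2-N_1-N_2\le K,\quad\mu(2N_1+2N_2-T)+\Delta N_2\le K\big\}
\]
has probability at least $0.9$. On $\mathcal E$ we have $N_2\le2K/\Delta$ and $N_1+N_2\le T/2+K/(2\mu)$.

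\emph{Step 2: drifting instances.} Cut time into blocks of length $n$, the last possibly shorter, and draw independent uniform signs $\xi_i$. In block $i$, change $g(2)$ to $\mu+\Delta+2\Delta\xi_i$. Every such instance has norms at most $2$, Slater margin $\tau$, and variation at most $4\Delta T/n\le b$. Always $f_t^*\ge1/2$. When $\xi_i=-1$, mixing beams $0$ and $2$ gives $f_t^*\ge\mu/(2\mu-\Delta)\ge\frac12+\frac\Delta{4\mu}$.

\emph{Step 3: the drift goes unnoticed.} Stop the experiment if the algorithm asks for more than $2K/\Delta$ plays of beam $2$. The stopped record determines whether $\mathcal E$ occurs. Let $\mathbb P_0$ be its stationary law, and let $\mathbb P_1$ be its law averaged over the signs. Let $m_i\le n$ count the plays of beam $2$ in block $i$. Let $S_i$ be the sum of the corresponding constraint observations, each reduced by $\mu+\Delta$. Then
\[
\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_ie^{-2\Delta^2m_i}\cosh(2\Delta S_i).
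\]
For a standard Gaussian walk $S$ after $m$ steps, $S^2-m$ and $S^4-6mS^2+3m^2$ are martingales. Optional stopping gives $\E_0S_i^2=\E_0m_i$ and $\E_0S_i^4\le6n\E_0m_i$. Since $\log\cosh x\ge x^2/2-x^4/12$, the quadratic terms cancel, and
\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le8\Delta^4n\sum_i\E_0m_i\le16Kn\Delta^3\le\frac{16}{20^3}+\frac{64}{20^4}.
\]
Pinsker's inequality yields $\mathbb P_1(\mathcal E)\ge0.85$.

\emph{Step 4: regret.} By symmetry, with probability at least $1/2$, at least half of the slots have sign $-1$. So with probability at least $0.35$ this happens together with $\mathcal E$, and then
\[
R(T)\ge\frac{T\Delta}{8\mu}-\frac K{2\mu}\ge\frac{T\Delta}{16\mu}=\frac1{16}\min\{T,T\Delta/\tau\}.
\]
Some fixed sign sequence attains at least this probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Use blocks of length $n=\lceil(dT/b)^{2/3}\rceil\ge d^2$, and put $\alpha=d/(4\sqrt n)\le1/4$. In each block draw an independent uniform $\omega\in X$, and set $f_t(x)=\alpha\ip\omega x$ and $g_t=\alpha-f_t$. The norms are at most $2\alpha$, and the variation is at most $3\alpha T/n\le b$. Since $g_t\ge0$ with equality only at $\omega$, we have $f_t^*=\alpha$. Hence $R(T)=V(T)=\sum_tg_t(x_t)$, whose mean is $\E V^+(T)$.

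Each coordinate in which $x_t$ differs from $\omega$ adds $2\alpha/d$ to $g_t(x_t)$. Flipping one coordinate of $\omega$ changes the law of the record up to the end of the block by KL divergence at most $n(2\alpha/d)^2=1/4$. By Pinsker's inequality, each coordinate of $x_t$ is wrong with probability at least $1/4$. Averaged over the blocks' parameters, the expected sum is therefore at least $\alpha T/2\ge b^{1/3}(dT)^{2/3}/12$. Some fixed sequence attains this value.
\end{proof}

\section{Conclusion}
For budgets between $1$ and $T^{1/3}$, interference constrained beam alignment can be learned at the optimal rate without a Slater margin and without knowing the drift. Above that range, some information of either kind is necessary.

Several questions remain. We do not know whether the term $B_\Delta^{3/5}\Gamma^{2/5}/\tau$ is needed. The power $\gamma^{2/3}$ is optimal among bounds that hold for all kernels and do not depend on $|X|$. When $\log|X|\ll\gamma$, however, the unconstrained bound of~\cite{hong} is smaller, and we have not matched it. Finally, our logarithmic factors are large, and we have not evaluated the algorithm on simulated or measured channels.

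\end{document}
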